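# The Exact Price of Coupling and Delay in Cross-Model Computation Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-model computation reuse lets several tasks share one prepared result at an unknown cost in quality. Cheng et al. (2026) formulate the resulting online scheduling problem and prove regret $\widetilde O\big(\sqrt{D+1}\,(\sigma d\sqrt{MT}+SM\sqrt{dT})\big)$. Here $T$ is the horizon, $M$ the number of tasks per epoch, $D$ the delay, $d$ the dimension, $\sigma$ the noise scale and $S$ the parameter norm. We determine the minimax regret of their model, including the leading constant of the cost of coupling and delay. For fixed $S$, any accuracy $\alpha>0$, large $d$ and a long enough horizon, it equals
$$(1\pm\alpha)\,\Psi^\star+\widetilde\Theta\big(\sigma d\sqrt{MT}\big),$$
where $\Psi^\star$ is an explicit quantity that does not depend on $T$. Without delay, $\Psi^\star=\min\{1,S/2\}\,dM$. When delay dominates, $\Psi^\star\sim SMD\sqrt d$. The two costs combine strictly subadditively. Our algorithm, Hedged Reuse Scheduling (HRS), attains the bound with $O(\alpha^{-2})$ approximate scheduling calls per epoch.

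## 1 Introduction

A summary or cache prepared by one language model can serve many tasks of another. The scheduler of such a system must choose which results to prepare while it is still learning how reuse affects quality. Cheng et al. (2026) give the QARS algorithm for this problem and prove $\widetilde O(\sqrt T)$ regret.

In their bound, the costs of coupling and delay both grow with the horizon. We ask: *exactly how much regret do shared preparation and delayed feedback force on a scheduler?* There are two challenges.

*Challenge I: Shared exploration.* When all tasks must use the same result, testing one new direction of the parameter exposes a whole epoch to loss. A sharp bound must charge each direction only once, at the price permitted by what has already been learned.

*Challenge II: Pending feedback.* A direction that has just been tested remains unknown for $D$ epochs. Testing it again is wasteful, but trusting the current estimate lets the workload exploit its error. The same direction can therefore cause regret through both challenges.

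Our contributions are as follows.

- **Minimax value.** We give a formula for the joint cost of coupling and delay, with upper and lower bounds that match in the leading constant. The noise term is matched up to one logarithmic factor (Corollary 1).
- **Hedged scheduling.** HRS caps optimism according to the learned share of the parameter norm and randomizes against pending errors (Section 4).
- **An explicit finite bound.** A deterministic variant with one scheduling call per epoch has regret $O\big(\sigma d\sqrt{MT}\log(MT/\delta)+SMd+SMD\sqrt d\big)$ with probability $1-\delta$, for all parameter values (Proposition 1).

## 2 Related Work

### 2.1 Computation Reuse

We use the model of Cheng et al. (2026), their separation of learning and optimization error, and their solver JAS. Their Theorem 1 and Corollary 1 give the bound quoted in the abstract. For every regularization they allow, the corollary contains a term of order at least $SM\sqrt{d(D+1)T}$. We replace this term by its optimal, horizon-free value.

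### 2.2 Online Learning

Without delay, Takemura et al. (2021) prove the rate $\widetilde\Theta(d\sqrt{MT}+dM)$ for linear semi-bandits. With one task per epoch and changing action sets, Howson et al. (2023) obtain an additive penalty of order $d^{3/2}$ times the mean delay. For batches of size $P$, Han et al. (2020) and Chan et al. (2021) obtain the penalty $\widetilde O(dP)$. Han et al. also prove a lower bound of order $\sqrt d\,P$ by introducing new orthogonal directions in successive batches, and the delay stage of our lower bound refines their construction. For a fixed action set and loss-independent delays, the penalty is dimension-free (Schlisselberg et al., 2026). None of these results identifies a leading constant.

Several of our tools have earlier sources. Counting pending contexts in the confidence width goes back to Desautels et al. (2014). Lemma 1 combines the self-normalized inequality of Abbasi-Yadkori et al. (2011) with a least-squares recursion in the style of Lai and Wei (1982). Lemma 2 integrates a determinant inequality of Abbasi-Yadkori et al.; potentials based on matrix powers also appear in Carpentier et al. (2020). The lower bound uses an indistinguishable alternative, as in Lai and Robbins (1985), and the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24).

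### 2.3 Coupled Scheduling

The per-epoch problem is NP-hard (Cheng et al., 2026), so we access it through a solver that certifies an additive gap. We compute a distribution over schedules by the method of Frank and Wolfe (1956). Randomizing to trade regret against squared estimation error follows Foster and Rakhlin (2020).

## 3 System Model and Problem Formulation

### 3.1 System Model

**Scheduling inputs.** At epoch $t\le T$, the observed state lists at most $M$ tasks, a finite catalogue of results, and the compatible task–result pairs $(r,g)$. Each pair has a context $\phi_{rg,t}\in\mathbb R^d$ of norm at most one. The state also gives preparation costs $F_{g,t}\ge0$, execution costs $e_{rg,t}\ge0$, resource reservations and capacities. States may depend on earlier decisions and revealed feedback. Put $N=MT$.

**Scheduling decisions and cost.** A feasible schedule $a=(x,y)$ selects results and assigns each task to exactly one compatible selected result, within the capacities. At least one such schedule exists. For a quality weight $\omega>0$, its cost is
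$$J_t(a)=\sum_gF_{g,t}y_g+\sum_{(r,g)}(e_{rg,t}+\omega\ell_{rg,t})x_{rg}.$$
The expected loss is $\ell_{rg,t}=\phi_{rg,t}^\top\theta^\star\in[0,1]$, where $\theta^\star$ is unknown and $\|\theta^\star\|_2\le S$. We write $\sum_{\phi\in a}$ for a sum over the contexts of the assignments in $a$, and $\|x\|_G^2=x^\top Gx$.

**Quality feedback.** Each assignment executed at epoch $t$ yields an observed loss $\ell^{\rm o}\in[0,1]$, revealed before epoch $t+D+1$.

**Assumption 1 (Feedback noise).** Condition on the information available before a reveal, including the current epoch, the history and the context $\phi$ being revealed. Then $\varepsilon=\ell^{\rm o}-\phi^\top\theta^\star$ is mean-zero and $\sigma$-sub-Gaussian, where $0\le\sigma\le1/2$.

### 3.2 Problem Formulation

Let $a_t^\star$ minimize $J_t$. Regret and minimax regret are
$$R_T=\sum_{t\le T}\big[J_t(a_t)-J_t(a_t^\star)\big],\qquad \mathfrak R_T=\inf_{\text{policies}}\ \sup_{\text{instances}}\ \mathbb E R_T.$$
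Policies may randomize and know $(d,M,D,T,S,\sigma,\omega)$. To state the minimax value, put
$$K_1=dM,\qquad K_2=SMD\sqrt d,\qquad B=SK_1+K_2,$$
$$h(z)=\min\{1,S\sqrt{z(1-z)}\},\qquad \bar h=h(1/2)=\min\{1,S/2\},$$
and define
$$\Psi(\nu)=\nu+\frac{K_2^2}{4}\int_0^1\frac{dz}{\nu-K_1h(z)},\qquad \Psi^\star=\inf_{\nu>K_1\bar h}\Psi(\nu).\tag{1}$$
The variable $z$ represents the share of $S^2$ already learned, and $Mh(z)$ is the price of testing a new direction at that point. We have
$$\max\{K_1\bar h,K_2\}\le\Psi^\star\le K_1\bar h+K_2\le B.\tag{2}$$
The first inequality follows from $\Psi(\nu)\ge\nu+K_2^2/(4\nu)$. The second is an equality when $D=0$. When $D\ge1$, taking $\nu=K_1\bar h+K_2/2$ shows that it is strict. We also use
$$|h(z)-h(z')|\le S\big|\sqrt{z(1-z)}-\sqrt{z'(1-z')}\big|\le S\sqrt{|z-z'|}.\tag{3}$$

## 4 Hedged Reuse Scheduling

### 4.1 Algorithm Overview

For $\zeta\in(0,1]$ and $\delta\in(0,1)$, let
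$$L=\log\frac{3N}\delta,\qquad\Lambda=3dL,\qquad\lambda=\frac1{dNL}+\frac{112\sigma^2dL}{\zeta^2S^2},$$
$$U=S\sqrt{\lambda\Lambda N}\le2S+19\sigma dL\sqrt N/\zeta.\tag{4}$$
HRS takes an accuracy factor $\alpha\in(0,1/10]$ and sets
$$\kappa=\alpha^{1/\alpha},\qquad\zeta=\kappa^2,\qquad\delta=(2N)^{-2}.$$
Thus $\kappa^\alpha=\alpha$ and $\kappa\le\alpha^{10}$. At each epoch, HRS computes the loss estimates of Section 4.2, builds the distribution $p_t$ of Section 4.3, and executes a schedule $a_t\sim p_t$.

### 4.2 Quality Learning for Challenge I

Let $\mathcal H_t$ index the observations revealed before the decision at epoch $t$. Define
$$V_t=\lambda I+\sum_{i\in\mathcal H_t}\phi_i\phi_i^\top,\qquad W_t=\lambda I+\sum_{s<t}\sum_{\phi\in a_s}\phi\phi^\top,\qquad\widehat\theta_t=V_t^{-1}\sum_{i\in\mathcal H_t}\phi_i\ell_i^{\rm o}.$$
The *pending-information matrix* and the two widths are
$$A_t=\lambda(V_t^{-1}-W_t^{-1}),\qquad v_t(\phi)=\|\phi\|_{\lambda V_t^{-1}},\qquad w_t(\phi)=\|\phi\|_{\lambda W_t^{-1}}.$$
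They satisfy $0\preceq A_t\preceq I$ and $w_t\le v_t\le1$. The estimated learned share and the *capped bonus* are
$$\widehat z_t=\min\Big\{1,\ S^{-2}\,\widehat\theta_t^\top\big((1+\kappa)I-\lambda V_t^{-1}\big)^{-1}\widehat\theta_t\Big\},$$
$$b_t(\phi)=S\min\Big\{3w_t(\phi),\ \sqrt{\widehat z_t(1-\widehat z_t)}+\alpha\Big\}.$$
A context is *hedged* if $w_t(\phi)\le\kappa v_t(\phi)$, so that pending feedback will remove almost all of its uncertainty. Otherwise it is *ordinary*. Set
$$(\widetilde\ell_t(\phi),\check\phi)=\begin{cases}\big(\phi^\top\widehat\theta_t-b_t(\phi),\ \phi\big)&\text{if $\phi$ is hedged},\\ \big(\max\{0,\phi^\top\widehat\theta_t-b_t(\phi)\},\ 0\big)&\text{if $\phi$ is ordinary}.\end{cases}$$
Let $\widetilde J_t$ be $J_t$ with the losses replaced by $\widetilde\ell_t$.

### 4.3 Joint Scheduling for Challenge II

Let $\nu$ minimize $\Psi$ on $[K_1\bar h+\alpha B,\infty)$, and put $\gamma(z)=\nu-K_1h(z)$. Increasing the argument of $\Psi$ by $\alpha B$ increases its value by at most $\alpha B$. Hence
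$$\nu\le\Psi(\nu)\le\Psi^\star+\alpha B\le2B,\qquad\alpha B\le\gamma(z)\le2B.\tag{5}$$
The *hedging weight* is $\rho_t=\gamma(\widehat z_t)/(dMD)$, or $\rho_t=0$ if $D=0$. By (5), $\rho_t\le4S$.

Write $\psi(a)=M^{-1}\sum_{\phi\in a}\check\phi$, and $\psi(p)=\mathbb E_{a\sim p}\psi(a)$ for a distribution $p$ over feasible schedules. Define
$$C_{t,p}(a)=\widetilde J_t(a)+2\omega M\rho_t\,\psi(a)^\top A_t\psi(p).$$
Minimizing $C_{t,p}$ is the original scheduling problem with modified assignment costs. Adding a common constant makes these costs nonnegative. A *call with tolerance* $\tau$ to JAS returns a feasible schedule and a global lower bound within $\tau$ of its cost.

Let $q_t$ be the largest value of $\|\check\phi\|_{A_t}^2$ over the current contexts, or zero if there are none. Put $\tau_t=\omega(\alpha M\rho_tq_t+U/T)$.

**Algorithm 1 (Hedged scheduling at epoch $t$).** All calls use tolerance $\tau_t$.

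1. Call JAS on $\widetilde J_t$, and let $p$ be the point mass on its schedule.
2. Call JAS on $C_{t,p}$, obtaining a schedule $a$ and a lower bound $\underline C$.
3. Return $p_t=p$ if
$$\mathbb E_{a'\sim p}C_{t,p}(a')-\underline C\le2\tau_t.\tag{6}$$
4. Otherwise multiply $p$ by $1-\alpha/8$, add mass $\alpha/8$ at $a$, and go to step 2.

The *optimization error* is $\eta_t=\mathbb E_{a\sim p_t}C_{t,p_t}(a)-\min_aC_{t,p_t}(a)$. It is also defined if a deadline makes the algorithm return its current $p$ early.

## 5 Theoretical Guarantees

Assumption 1 holds throughout. The letter $C$ without a subscript denotes an absolute constant that may change between occurrences.

### 5.1 Decision Quality

**Theorem 1 (Decision quality).** For every $\alpha\in(0,1/10]$, HRS satisfies
$$\mathbb ER_T\le\mathbb E\sum_{t\le T}\eta_t+\omega\Big[\Psi^\star+C\alpha B+C\alpha^{-4/\alpha}\big(SM(D+1)+\sigma d\sqrt N\log(2N)\big)\Big].$$
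If (6) is met at every epoch, the bound holds without the first term.

**Theorem 2 (Lower bound).** For every $S>0$ and $\alpha\in(0,1/10]$ there are $c_0,C_0>0$, depending only on $S$ and $\alpha$, with the following property. If $d\ge C_0$ and $T\ge C_0d(d+D\sqrt d)$, then
$$\mathfrak R_T\ge\omega\big[\Psi^\star-C\alpha B+c_0\sigma d\sqrt N\big].$$

Appendices B and C give the proofs. By (2), $B\le(1+S/\bar h)\Psi^\star$, and also $SM(D+1)\le B/\sqrt d$. Rescaling $\alpha$ therefore gives the main result.

**Corollary 1 (Minimax regret).** For every $S>0$ and $\alpha\in(0,1)$ there are $c_1,C_1>0$, depending only on $S$ and $\alpha$, such that
$$(1-\alpha)\Psi^\star+c_1\sigma d\sqrt{MT}\ \le\ \frac{\mathfrak R_T}\omega\ \le\ (1+\alpha)\Psi^\star+C_1\sigma d\sqrt{MT}\log(2MT)$$
for all $M\ge1$, $D\ge0$, $\sigma\in[0,1/2]$, $d\ge C_1$ and $T\ge C_1d(d+D\sqrt d)$.

The corollary determines the leading constant whenever the noise term is of lower order, for example with deterministic quality scores. By (2), $\Psi^\star\sim\min\{1,S/2\}\,dM$ when $D\ll\sqrt d$, and $\Psi^\star\sim SMD\sqrt d$ when $D\gg\sqrt d$. Formula (1) describes the transition between these regimes.

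The factor $\alpha^{-4/\alpha}$ makes Theorem 1 an asymptotic statement. A simpler policy has moderate explicit constants and does not need to know $D$.

**Proposition 1 (One call per epoch).** Take $\zeta=1$ and any $\delta\in(0,1)$. At each epoch, execute a schedule within $\eta_t$ of optimal for the losses $\phi^\top\widehat\theta_t-2Sw_t(\phi)$. With probability at least $1-\delta$,
$$R_T\le\sum_{t\le T}\eta_t+4\omega\Big[SM(d+D\sqrt d)+2S+19\sigma d\sqrt{MT}\log\frac{3MT}\delta\Big].$$

Appendix B.2 gives the proof.

### 5.2 Computational Efficiency

**Proposition 2 (Scheduling calls).** Without a deadline, Algorithm 1 meets (6) after at most $32\alpha^{-2}+2$ calls.

Appendix D gives the proof. Every tolerance is at least $\omega U/T>0$, so no call needs to close its gap exactly.

## 6 Conclusion

Shared preparation and delayed feedback add a horizon-free amount to the regret of reuse scheduling, and (1) gives this amount to leading order. Two questions remain. The bounds on the noise term differ by a logarithmic factor. The sharp lower bound assumes fixed $S$, a long horizon and states that react to earlier decisions, and we do not determine the constant outside these conditions.

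## Appendix A: Quality Learning

In all appendices we divide costs by $\omega$, so that $\omega=1$. Put $V_t=W_t=\lambda I$ for $t\le1$. For the analysis, observations still pending after the last decision are revealed immediately with zero noise. The delay bound gives
$$W_{t-D}\preceq V_t\preceq W_t\preceq V_{t+D}.\tag{7}$$

The arithmetic–geometric mean inequality gives
$$\log\det(W_{T+1}/\lambda)\le d\log\Big(1+\frac N{d\lambda}\Big)\le d\log(1+N^2L)\le\Lambda.$$
Since $1-1/y\le\log y$, we have $\operatorname{tr}\big(W_{t+1}^{-1}(W_{t+1}-W_t)\big)\le\log(\det W_{t+1}/\det W_t)$. Summing and applying Cauchy–Schwarz yields
$$S\sum_t\sum_{\phi\in a_t}w_{t+1}(\phi)\le U.\tag{8}$$

Define $\xi_t=\lambda^{-1}\sum_{i\in\mathcal H_t}\phi_i\varepsilon_i$ and $u_t=\theta^\star-\xi_t$. Then
$$\theta^\star-\widehat\theta_t=\lambda V_t^{-1}u_t=A_tu_t+\lambda W_t^{-1}u_t.\tag{9}$$

### A.1 Noise in Pending Directions

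**Lemma 1 (Noise bounds).** Under any policy, the event
$$\mathcal E=\Big\{\max_t\|\xi_t\|_{\lambda V_t^{-1}}\le\zeta S,\quad\sum_{t\le T}\|\xi_t\|_{A_t}^2\le D\zeta^2S^2\Big\}$$
has probability at least $1-\delta$. Moreover, $\mathbb E\max_t\|\xi_t\|^2_{\lambda V_t^{-1}}\le S^2$.

*Proof.* Assume $\sigma>0$, since otherwise $\xi_t=0$. Theorem 1 of Abbasi-Yadkori et al. (2011), applied in reveal order, states that with probability at least $1-e^{-y}$,
$$\|\lambda\xi_t\|_{V_t^{-1}}^2\le\sigma^2\big(\log\det(V_t/\lambda)+2y\big)\quad\text{for all }t.$$
By the choice of $\lambda$, the first condition of $\mathcal E$ fails with probability at most $\delta/2$. Integrating the tail bounds the expectation by $\sigma^2(\Lambda+2)/\lambda\le S^2$.

The second condition is trivial when $D=0$, so let $D\ge1$. Index observations in reveal order, padding with zero contexts to length $N$. Put
$$G_i=\lambda I+\sum_{j\le i}\phi_j\phi_j^\top,\qquad k_i=\|\phi_i\|_{G_i^{-1}}^2<1,\qquad m_i=\frac{G_i^{-1}\phi_i}{\sqrt{1-k_i}}.$$
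Then $G_{i-1}^{-1}-G_i^{-1}=m_im_i^\top$ by Sherman–Morrison, and $\sum_ik_i\le\Lambda$.

Consider any predictable sequence with $x_1=0$ and $x_{i+1}\in\{0,\ x_i+\varepsilon_i\phi_i\}$. With $y_i=m_i^\top x_i$,
$$\|x_{i+1}\|_{G_i^{-1}}^2\le\|x_i\|_{G_{i-1}^{-1}}^2-y_i^2+2\sqrt{1-k_i}\,y_i\varepsilon_i+k_i\varepsilon_i^2.$$
Let $Y=\sum_iy_i^2$. Telescoping, doubling and subtracting $Y$ gives $Y\le Y'+Y''$, where
$$Y'=\sum_i\big(4\sqrt{1-k_i}\,y_i\varepsilon_i-y_i^2\big),\qquad Y''=2\sum_ik_i\varepsilon_i^2.$$
Assumption 1 gives $\mathbb Ee^{Y'/(8\sigma^2)}\le1$. It also bounds the conditional mean of $e^{k_i\varepsilon_i^2/(4\sigma^2)}$ by $(1-k_i/2)^{-1/2}\le e^{k_i/2}$, so $\mathbb Ee^{Y''/(8\sigma^2)}\le e^{\Lambda/2}$. By Cauchy–Schwarz,
$$\mathbb Ee^{Y/(16\sigma^2)}\le e^{\Lambda/4}.\tag{10}$$

Let $x^{(0)}$ be the sequence that is never reset to zero. For $c=1,\dots,D$, let $x^{(c)}$ be reset at the decision of every epoch $t\equiv c\pmod D$. These sequences are predictable. Write $Y^{(c)}$ for the corresponding sums.

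If $t\equiv c$ and $i\in\mathcal H_{t+D}\setminus\mathcal H_t$, then $\lambda\xi_t=x_i^{(0)}-x_i^{(c)}$. By (7),
$$\lambda\sum_t\|\xi_t\|_{A_t}^2\le\sum_t\sum_{i\in\mathcal H_{t+D}\setminus\mathcal H_t}(\lambda m_i^\top\xi_t)^2\le2DY^{(0)}+2\sum_{c=1}^DY^{(c)}.$$
The right side is $4D$ times a convex combination of variables satisfying (10). By Jensen's and Markov's inequalities, with probability at least $1-\delta/2$ it is at most
$$16D\sigma^2\big(\Lambda+4\log(2/\delta)\big)\le112D\sigma^2dL\le\lambda D\zeta^2S^2.\qquad\square$$

### A.2 A Potential That Counts Directions

**Lemma 2 (Fractional trace).** If $0\prec G'\preceq G$, $\|\phi\|_2\le1$ and $0<\beta<1$, then
$$(\phi^\top G\phi)^\beta-(\phi^\top G'\phi)^\beta\le\operatorname{tr}G^\beta-\operatorname{tr}G'^\beta.$$

*Proof.* By homogeneity it suffices to treat unit $\phi$. For $s>0$, every eigenvalue of $(I+sG')^{-1/2}(I+sG)(I+sG')^{-1/2}$ is at least one, so the largest is at most their product. Therefore
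$$\frac{1+s\,\phi^\top G\phi}{1+s\,\phi^\top G'\phi}\le\frac{\det(I+sG)}{\det(I+sG')}.$$
Take logarithms and integrate, using $y^\beta=c_\beta\int_0^\infty\log(1+sy)\,s^{-1-\beta}ds$ with $c_\beta>0$. $\square$

### A.3 The Learned Share

Define $z_t=S^{-2}\theta^{\star\top}(I-\lambda V_t^{-1})\theta^\star$. This sequence is nondecreasing and lies in $[0,1]$.

**Lemma 3 (Learned share).** Every compatible context at epoch $t$ satisfies
$$\lambda\phi^\top V_t^{-1}\theta^\star\ge-S\sqrt{z_t(1-z_t)}.$$
With the parameters of HRS, $|\widehat z_t-z_t|\le4\kappa$ on $\mathcal E$.

*Proof.* Write $\Sigma=\lambda V_t^{-1}$ and $z=z_t$. Since $\phi^\top\theta^\star\ge0$,
$$\phi^\top\Sigma\theta^\star\ge\phi^\top\big(\Sigma-(1-z)I\big)\theta^\star\ge-\big\|\big(\Sigma-(1-z)I\big)\theta^\star\big\|_2.$$
For $y\in[0,1]$, convexity gives $(y-1+z)^2\le z^2y+(1-z)^2(1-y)$. Apply this to the eigenvalues of $\Sigma$, and use $\|\theta^\star\|_\Sigma^2\le S^2(1-z)$. The squared norm above is then at most
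$$z^2S^2(1-z)+(1-z)^2S^2z=S^2z(1-z).$$

For the second claim, let $G=((1+\kappa)I-\Sigma)^{-1}$ and note that $\widehat\theta_t=(I-\Sigma)\theta^\star+\Sigma\xi_t$. Since $y-\kappa\le y^2/(y+\kappa)\le y$, we have $S^{-2}\|(I-\Sigma)\theta^\star\|_G^2\in[z-\kappa,z]$. On $\mathcal E$, $\|\Sigma\xi_t\|_G\le\zeta S/\sqrt\kappa\le\kappa S$. Adding $\Sigma\xi_t$ thus changes the squared norm by at most $3\kappa S^2$. Clipping at one cannot increase the error. $\square$

## Appendix B: Decision Quality

### B.1 Proof of Theorem 1

**Step 1: Regret decomposition.** For a compatible context at epoch $t$, define
$$\mathrm{err}(\phi)=\phi^\top(\theta^\star-\widehat\theta_t)-\check\phi^\top A_tu_t,\qquad\mathrm{res}(\phi)=\phi^\top\theta^\star-\widetilde\ell_t(\phi)-\check\phi^\top A_tu_t.$$
By (9), these take the following forms.

- If $\phi$ is hedged, then $\mathrm{err}=\lambda\phi^\top W_t^{-1}u_t$ and $\mathrm{res}=\mathrm{err}+b_t$.
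- If $\phi$ is ordinary, then $\mathrm{err}=\lambda\phi^\top V_t^{-1}u_t$ and $\mathrm{res}=\min\{\phi^\top\theta^\star,\mathrm{err}+b_t\}$.

Put $\bar\psi_t=\psi(p_t)$ and $\psi_t^\star=\psi(a_t^\star)$. Every feasible schedule satisfies
$$J_t(a)=C_{t,p_t}(a)+M\psi(a)^\top A_t(u_t-2\rho_t\bar\psi_t)+\sum_{\phi\in a}\mathrm{res}(\phi).$$
Given the past and the current state, $\psi(a_t)$ has mean $\bar\psi_t$. Hence
$$\mathbb ER_T\le\mathbb E\sum_t(\eta_t+H_t+Q_t),\tag{11}$$
where
$$H_t=M(\bar\psi_t-\psi_t^\star)^\top A_t(u_t-2\rho_t\bar\psi_t),\qquad Q_t=\sum_{\phi\in a_t}\mathrm{res}(\phi)-\sum_{\phi\in a_t^\star}\mathrm{res}(\phi).$$
We now bound $\sum_t(H_t+Q_t)$ on each sample path.

**Step 2: Exceptional paths and epochs.** Let $X=\max_t\|u_t\|_{\lambda V_t^{-1}}$. We always have $|\mathrm{res}|\le X+S$ and $|H_t|\le2M(X+8S)$, so
$$|H_t+Q_t|\le M(4X+18S).$$
Lemma 1 gives $\mathbb EX^2\le4S^2$. By Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $26SN\sqrt\delta=13S$ to $\mathbb E\sum_t(H_t+Q_t)$. From now on we work on $\mathcal E$, where $X\le2S$.

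Call epoch $t$ *calm* if $z_{t+D+1}-z_{t-D}\le\zeta^2$. These differences sum to at most $2D+1$. The epochs that are not calm therefore contribute at most $26SM(2D+1)/\zeta^2$.

At a calm epoch, (7) and the definition of $\mathcal E$ give
$$\|u_t\|_{A_t}\le\|u_t\|_{\lambda(V_t^{-1}-W_{t+1}^{-1})}\le2\zeta S.\tag{12}$$
Moreover, every $z\in[z_{t-D},z_{t+D+1}]$ satisfies $|z-\widehat z_t|\le5\kappa\le\alpha^4$, by Lemma 3. For such $z$, (3) and (5) give
$$\big|\sqrt{z(1-z)}-\sqrt{\widehat z_t(1-\widehat z_t)}\big|\le\alpha^2,\qquad\frac1{1+\alpha}\le\frac{\gamma(\widehat z_t)}{\gamma(z)}\le1+\alpha.\tag{13}$$

**Step 3: Optimism at calm epochs.** Every context satisfies $|\lambda\phi^\top W_t^{-1}u_t|\le2Sw_t(\phi)$. For an ordinary context, (12) also gives
$$|\phi^\top A_tu_t|\le2\zeta Sv_t(\phi)\le2\kappa Sw_t(\phi).$$
Thus $|\mathrm{err}|\le3Sw_t(\phi)$ for both types.

If $b_t(\phi)=3Sw_t(\phi)$, it follows that $\mathrm{err}+b_t\ge0$. Otherwise the cap is active, and $\phi$ is ordinary because $3\kappa<\alpha$. In that case Lemma 3 and (13) give
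$$\mathrm{err}\ge-S\sqrt{z_t(1-z_t)}-\zeta S\ge-b_t(\phi).$$
Consequently, every compatible context satisfies
$$0\le\mathrm{res}(\phi)\le6Sw_t(\phi).\tag{14}$$

**Step 4: The cost of exploration.** Define
$$n_t=\operatorname{tr}\big((\lambda W_t^{-1})^{\alpha/2}\big),\qquad\Delta_t=n_t-n_{t+1}\ge0,$$
so that $\sum_t\Delta_t\le d$. Consider $\phi\in a_t$ at a calm epoch. If $w_{t+1}(\phi)>\kappa w_t(\phi)$, then (14) gives $\mathrm{res}(\phi)\le6Sw_{t+1}(\phi)/\kappa$.

Suppose instead that $w_{t+1}(\phi)\le\kappa w_t(\phi)$. If $\phi$ is ordinary, write $V_t^{-1}=W_{t+1}^{-1}+(V_t^{-1}-W_{t+1}^{-1})$. Then (12) gives $\mathrm{err}\le2\kappa S+2\zeta S\le\alpha S$. Together with (13) and $\phi^\top\theta^\star\le1$, this yields
$$\mathrm{res}(\phi)\le h(z_t)+3\alpha S.$$
The same bound holds for hedged $\phi$, because then $\mathrm{res}(\phi)\le6\kappa S$.

Lemma 2 gives $(1-\alpha)w_t(\phi)^\alpha\le w_t(\phi)^\alpha-w_{t+1}(\phi)^\alpha\le\Delta_t$. Using (14) and $x^{1-\alpha}y^\alpha\le x+\alpha y$,
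$$\mathrm{res}(\phi)\le\big(h(z_t)+3\alpha S\big)^{1-\alpha}\big(6Sw_t(\phi)\big)^\alpha\le\frac{h(z_t)+9\alpha S}{1-\alpha}\,\Delta_t.$$
Sum over the at most $M=K_1/d$ tasks of each epoch. By (8) and (14),
$$\sum_{t\text{ calm}}Q_t\le\frac1{(1-\alpha)d}\sum_t\big(K_1h(z_t)+9\alpha B\big)\Delta_t+\frac{6U}\kappa.\tag{15}$$

**Step 5: The cost of delay.** If $D=0$, then $H_t=0$ and the bounds of this step are not needed. Let $D\ge1$. Young's inequality gives
$$(\bar\psi_t-\psi_t^\star)^\top A_tu_t\le\rho_t\|\bar\psi_t-\psi_t^\star\|_{A_t}^2+\frac{\|u_t\|_{A_t}^2}{4\rho_t}.$$
After substitution into $H_t$, the cross terms cancel:
$$H_t\le M\rho_t\big(\|\psi_t^\star\|_{A_t}^2-\|\bar\psi_t\|_{A_t}^2\big)+\frac{M\|u_t\|_{A_t}^2}{4\rho_t}\le M\rho_tq_t+\frac{M\|u_t\|_{A_t}^2}{4\rho_t}.$$

For a hedged context, Lemma 2 and (7) give
$$(1-\alpha)\|\phi\|_{A_t}^2\le(1-\alpha)v_t(\phi)^\alpha\le v_t(\phi)^\alpha-w_t(\phi)^\alpha\le n_{t-D}-n_t.$$
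So, at every epoch and on every path,
$$q_t\le\frac1{1-\alpha}\sum_{i=t-D}^{t-1}\Delta_i.\tag{16}$$
Each $\Delta_i$ appears for at most $D$ epochs. By (13),
$$\sum_{t\text{ calm}}M\rho_tq_t\le\frac{1+\alpha}{(1-\alpha)d}\sum_i\gamma(z_i)\Delta_i.\tag{17}$$

Next, (7) gives
$$\|u_t\|_{A_t}^2\le(1+\alpha)S^2(z_{t+D}-z_t)+\frac2\alpha\|\xi_t\|_{A_t}^2.$$
The intervals $[z_t,z_{t+D})$ cover each point of $[0,1]$ at most $D$ times. Using (13) for the first part, and (5) and $\mathcal E$ for the second,
$$\sum_{t\text{ calm}}\frac{M\|u_t\|_{A_t}^2}{4\rho_t}\le(1+\alpha)^2\,\frac{K_2^2}4\int_0^1\frac{dz}{\gamma(z)}+\frac{\zeta^2K_2^2}{2\alpha^2B}.\tag{18}$$
The last term is at most $\alpha B$.

**Step 6: Summation.** The weights in (15) and (17) satisfy $K_1h(z)+\gamma(z)=\nu$, and $\sum_t\Delta_t\le d$. Adding (15), (17) and (18), and using (5),
$$\sum_{t\text{ calm}}(H_t+Q_t)\le\Psi(\nu)+C\alpha B+\frac{6U}\kappa\le\Psi^\star+C\alpha B+\frac{6U}\kappa.$$
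Step 2, (4) and (11) now prove the first claim, since $\zeta^{-2}=\alpha^{-4/\alpha}$ and $L=O(\log(2N))$.

If (6) is met, then $\eta_t\le2\tau_t$. By (5) and (16), $\sum_tM\rho_tq_t\le2B/(1-\alpha)$ on every path. Hence $\sum_t\eta_t\le5\alpha B+2U$, which is absorbed in the bound. $\square$

### B.2 Proof of Proposition 1

On $\mathcal E$, we have $|\lambda\phi^\top W_t^{-1}u_t|\le2Sw_t(\phi)$. Applying (9) to both $a_t$ and $a_t^\star$ gives
$$J_t(a_t)-J_t(a_t^\star)\le\eta_t+4S\sum_{\phi\in a_t}w_t(\phi)+2M\sqrt{\operatorname{tr}A_t}\,\|u_t\|_{A_t}.$$
Lemma 2 with $\beta=1/2$ and (8) give $S\sum_t\sum_{\phi\in a_t}w_t(\phi)\le SMd+U$.

By (7), $\sum_tA_t\preceq DI$. Therefore $\sum_t\operatorname{tr}A_t\le dD$, and on $\mathcal E$ also $\sum_t\|u_t\|_{A_t}^2\le4DS^2$. By Cauchy–Schwarz, the last terms sum to at most $4SMD\sqrt d$. The claim follows from (4). $\square$

## Appendix C: Lower Bound

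### C.1 Coupling and Delay

For a probability density $f$ on $[0,1]$, let
$$I(f)=\int_0^1\big(K_1h(z)f(z)+K_2\sqrt{f(z)}\big)\,dz.$$

**Lemma 4 (Noiseless instances).** Let $d$ be large in terms of $S$ and $\alpha$, and let $T\ge3d(d+D\sqrt d)/\alpha^2$. For every density $f$, every policy has expected regret at least $I(f)-C\alpha B$ on some noiseless instance.

*Proof.* Since $I(f)\le B$, we may assume that the policy has expected regret at most $B$ on every noiseless instance.

**Step 1: The parameter.** Divide $[0,1]$ into $n=\lceil\alpha^{-2}\rceil$ equal cells, and let $f_i$ be the mass of cell $i$. In increasing order of $i$, give cell $i$ the next
$$d_i=\lceil(1-2\alpha)df_i+\alpha d/n\rceil$$
coordinates. For large $d$, their total $d^\circ$ is at most $d$. A coordinate $j$ of cell $i$ has magnitude $\mu_j=S/\sqrt{nd_i}\le S/\sqrt{\alpha d}$. For large $d$, this is at most $\min\{\alpha S,1/2\}$.

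Let $\mathbf e_j$ be the standard basis vectors. With independent uniform signs $s_j$, set
$$\theta^\star=\sum_{j\le d^\circ}s_j\mu_j\mathbf e_j,\qquad Z_j=S^{-2}\sum_{k<j}\mu_k^2.$$
Then $\|\theta^\star\|_2=S$, and $Z_j$ lies in the cell of $j$. For $j\ge2$, let $\mathbf y_j$ be the unit vector along $\sum_{k<j}s_k\mu_k\mathbf e_k$. It satisfies $\mathbf y_j^\top\theta^\star=S\sqrt{Z_j}$.

**Step 2: The workload.** Each nonempty epoch has $M$ tasks and two results. Each result reserves one unit of a unit capacity, so all tasks use the same result. Feedback is revealed as late as allowed, and costs are zero unless stated. A native option with context $0$ and execution cost $1+S$ may be added without affecting the bounds below.

Run phases $j=2,\dots,d^\circ$, each with two stages, and leave the remaining epochs empty.

*Probe stage.* The *safe* result has context $0$ and execution cost $\alpha S$. The *probe* has context
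$$\chi_j\big(\sqrt{1-Z_j}\,\mathbf y_j+\sqrt{Z_j}\,\mathbf e_j\big),\qquad\chi_j=\min\Big\{1,\ \frac1{S\sqrt{Z_j(1-Z_j)}+\mu_j}\Big\}.$$
Its loss is $\chi_j\sqrt{Z_j}\,\big(S\sqrt{1-Z_j}+s_j\mu_j\big)$. This is nonnegative because $\mu_j\le S\sqrt{1-Z_j}$. By the choice of $\chi_j$, it lies between $h(Z_j)-2\mu_j$ and $1$. The stage ends when the probe is first used, or after $T_0=\lceil(d+D\sqrt d)/\alpha^2\rceil$ epochs.

*Delay stage.* For the next $D$ epochs, the two results have the unit contexts
$$\frac{\mu_j\mathbf y_j\pm S\sqrt{Z_j}\,\mathbf e_j}{S\sqrt{Z_{j+1}}}.$$
Their losses are $\mu_j\sqrt{Z_j/Z_{j+1}}\,(1\pm s_j)\in[0,1]$.

The phases take at most $d(T_0+D)\le T$ epochs in total.

**Step 3: The policy must probe.** Let $\pi_j$ be the probability that the probe of phase $j$ is never used. Consider the alternative parameter
$$\sum_{k<j}s_k\mu_k\mathbf e_k-S\sqrt{1-Z_j}\,\mathbf e_j,$$
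which also has norm $S$. Give it the same workload through the probe stage of phase $j$, followed by empty epochs.

Until that probe is used, no executed context involves a coordinate $k\ge j$. The probability of never using it is therefore again $\pi_j$. Under the alternative, the probe has loss zero, so never using it costs $T_0M\alpha S\ge B/\alpha$. Since the expected regret is at most $B$, we get $\pi_j\le\alpha$.

Under $\theta^\star$, the probe stage thus has expected regret at least
$$(1-\alpha)M\max\{0,\ h(Z_j)-2\mu_j-\alpha S\}\ge M\big(h(Z_j)-4\alpha S\big).$$

**Step 4: The policy must guess.** No feedback involving $\mathbf e_j$ arrives before the last decision of the delay stage, and the states so far do not depend on $s_j$. The decisions in this stage are therefore independent of $s_j$. Their expected regret is at least $MD\mu_j\sqrt{Z_j/Z_{j+1}}$.

**Step 5: Summation.** Both bounds are at most zero for $j=1$, so we may sum over all $j\le d^\circ$. By (3), $h$ varies by at most $\alpha S$ on a cell. Hence
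$$M\sum_jh(Z_j)\ge(1-2\alpha)K_1\Big(\int_0^1hf-\alpha S\Big).$$
Cauchy–Schwarz on each cell gives
$$\sum_j\mu_j=S\sum_i\sqrt{d_i/n}\ge(1-2\alpha)S\sqrt d\int_0^1\sqrt f.$$
Finally, $1-\sqrt y\le\log(1/y)$ for $y\in(0,1]$, and $Z_2\ge1/(nd)$. For large $d$, it follows that
$$\sum_j\mu_j\big(1-\sqrt{Z_j/Z_{j+1}}\big)\le\frac{S\,(1+\log(nd))}{\sqrt{\alpha d}}\le\alpha S\sqrt d.$$
The regret averaged over the signs is thus at least $I(f)-C\alpha B$, and some choice of signs attains this. $\square$

### C.2 Proof of Theorem 2

**Step 1: Choosing the density.** Suppose $D\ge1$. For $\nu'>K_1\bar h$, put
$$f(z)=\frac{K_2^2}{4(\nu'-K_1h(z))^2}.$$
Its integral is continuous in $\nu'$ and tends to zero as $\nu'\to\infty$. It diverges as $\nu'\downarrow K_1\bar h$, because (3) gives $(\bar h-h(z))^2\le S^2|z-1/2|$. Choose $\nu'$ with $\int f=1$. Substitution then gives $I(f)=\Psi(\nu')\ge\Psi^\star$.

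If $D=0$, take $f$ uniform on $[1/2,1/2+\alpha^2]$. By (3), $I(f)\ge\Psi^\star-\alpha B$.

**Step 2: The noise term.** Use the first $\lfloor T/2\rfloor$ epochs, which contain $N'=M\lfloor T/2\rfloor$ tasks, and $k+1=\lfloor\alpha d\rfloor$ coordinates. Feedback is immediate, and all costs and reservations are zero. Put
$$m=\tfrac12\min\{1,\alpha S\},\qquad\sigma'=m\sigma,\qquad\mu=\frac{\sigma'k}{2\pi\sqrt{N'}}\le\frac m2.$$
The contexts are $(1,x/\sqrt k)/\sqrt2$ for $x\in\{\pm1\}^k$. The parameter is $\sqrt2\,(m,\mu s/\sqrt k)$ for uniform $s\in\{\pm1\}^k$, and its norm is at most $\alpha S$. The expected losses are $m+\mu\,x^\top s/k$.

If $\sigma=0$, this step has nothing to prove. Otherwise add independent noise with density $\varphi(y)=\cos^2(\pi y/(2\sigma'))/\sigma'$ on $[-\sigma',\sigma']$. Observed losses lie in $[0,1]$, and Assumption 1 holds by Hoeffding's lemma.

Flipping one sign shifts every mean by $\pm2\mu/k$. Since $\int((\sqrt\varphi)')^2=\pi^2/(4\sigma'^2)$, the two laws of each observation have Hellinger affinity at least
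$$1-\frac12\Big(\frac{2\mu}k\Big)^2\frac{\pi^2}{4\sigma'^2}=1-\frac1{8N'}.$$
This holds whatever the history. The laws of the two full histories therefore have affinity at least $7/8$, and total variation distance at most $\sqrt{1-(7/8)^2}<1/2$.

Consequently, each coordinate of each task's choice is suboptimal with probability at least $1/4$, and it then costs $2\mu/k$. For some $s$, these epochs have expected regret at least $N'\mu/2\ge c_0\sigma d\sqrt N$.

**Step 3: Combining the instances.** Fix this $s$, and regard the first half of the interaction as internal randomness of the policy. Apply Lemma 4 to the remaining epochs and coordinates, with norm bound $(1-\alpha)S$. The combined parameter has norm at most $S$.

At least $(1-\alpha)d$ coordinates remain. Thus $K_1h$ and $K_2$ each retain at least a fraction $(1-\alpha)^2$ of their values. The second half therefore contributes at least
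$$(1-\alpha)^2I(f)-C\alpha B\ge\Psi^\star-C\alpha B.$$
Adding the two halves proves the theorem. $\square$

## Appendix D: Computational Efficiency

*Proof of Proposition 2.* Define
$$\Phi(p)=\mathbb E_{a\sim p}\widetilde J_t(a)+M\rho_t\|\psi(p)\|_{A_t}^2.$$
Every schedule satisfies $\|\psi(a)\|_{A_t}^2\le q_t$, and $M\rho_tq_t\le\tau_t/\alpha$. Initially, therefore, $\Phi(p)\le\min\widetilde J_t+2\tau_t/\alpha$. At all times, $\Phi(p)\ge\min\widetilde J_t$.

If (6) fails, the returned schedule satisfies $\mathbb E_{a'\sim p}C_{t,p}(a')-C_{t,p}(a)>\tau_t$. Expanding the quadratic shows that the update changes $\Phi$ by at most
$$-\frac\alpha8\tau_t+4\Big(\frac\alpha8\Big)^2M\rho_tq_t\le-\frac{\alpha\tau_t}{16}.$$
There are thus at most $32\alpha^{-2}$ updates. The initial call and the final test add two calls. $\square$
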